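# Ranking items for every $p$ in the min-max regret selecting items problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When item costs are known, one sorted list solves the problem of selecting $p$ items out of $n$ for all $p$ at once. This paper asks how well one list can do when the costs are given by $K$ explicit scenarios and its first $p$ items are compared, for every $p$, with a min-max regret solution of size $p$. A deterministic polynomial time algorithm is given whose list is within a factor of $O(\log K)$ of the optimum for all $p$ simultaneously. The best ratio previously published, to our knowledge, is linear in $K$, even for a single $p$. The logarithmic ratio cannot be improved, regardless of running time: there are instances in which every list loses a factor of $\frac14\log_2K$. It is also shown, without a polynomial time algorithm, that a list with ratio $O(\log n)$ always exists. The best ratio that can be guaranteed is therefore $\Theta(\log\min\{n,K\})$.

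## 1 Preliminaries

Let $U$ be a set of $n$ items and let $\Gamma$ be a set of $K\ge2$ scenarios. Each scenario $S\in\Gamma$ assigns a nonnegative integer cost $c_u(S)$ to every item $u$. Write $F(X,S)=\sum_{u\in X}c_u(S)$, and let $F_p^*(S)$ be the sum of the $p$ smallest costs under $S$. The *regret* and the *maximal regret* of a set $X\subseteq U$ are
$$reg(X,S)=F(X,S)-F^*_{|X|}(S),\qquad reg(X)=\max_{S\in\Gamma}reg(X,S).$$
The MIN-MAX REGRET SELECTING ITEMS problem asks, for a given $p$, for a set attaining
$$OPT(p)=\min_{|X|=p}reg(X).$$

Kasperski, Kurpisz and Zieliński [10] start their study of this problem from the deterministic case, which is solved by taking the $p$ cheapest items. That solution has a useful property: a single order of the items works for every $p$. We ask how much of this property survives under uncertainty.

A *ranking* $\pi$ is a linear order of $U$, and $\pi[p]$ denotes the set of its first $p$ items. We say that $\pi$ has *ratio* $\rho$ if
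$$reg(\pi[p])\le\rho\cdot OPT(p)\qquad\text{for all }p=1,\dots,n.$$
We call the problem of finding a ranking with a small ratio MIN-MAX REGRET RANKING ITEMS. It arises in the following situations:

1. A priority list must be published before the number of items that can be taken is known.
2. Items are acquired one at a time, cannot be returned, and the process may stop at any moment.
3. Unit jobs with uncertain weights are sequenced to minimize the weighted number of jobs completed outside a common due window $[p+1,n]$. This is the scheduling form of SELECTING ITEMS given in [10]. A ranking with ratio $\rho$ is one sequence that is $\rho$-approximate for every opening time of the window.

Throughout, $\log$ is the binary logarithm and $t^+=\max\{t,0\}$.

**Previous results** For a fixed $p$ and unbounded $K$, neither the min-max nor the min-max regret version of SELECTING ITEMS has a constant factor approximation unless P=NP [10]. The min-max version is approximable within $O(\log K)$ [10], and Doerr [7] improved this to $O(\log K/\log\log K)$. For the regret version, an optimal solution for the average costs is a $K$-approximation [2], and scenario aggregation gives $\epsilon K$ for any fixed $\epsilon>0$ [4]. Improving the ratio $K$ is posed as an open question in [10].

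Nested solutions for an unknown cardinality have been studied for the median problem and its relatives [5, 12, 13]. We have not found them studied for min-max regret selection, but known methods give three bounds.

- Sorting by average cost gives a ranking with ratio $K$.
- For interval costs, where the problem for one $p$ is polynomially solvable [3, 6], sorting by midpoints gives ratio 2 by [11].
- For the min-max criterion, the doubling method of [5, 12] shows that ratio 4 is always attainable. List the items that cost 0 under all scenarios, and then, for $j=0,1,\dots$, the unlisted items of a largest set whose worst-case cost is at most $2^j$.

Doubling relies on the fact that deleting items cannot increase the cost. Regret has no such monotonicity, as $reg(\emptyset)=reg(U)=0$ already shows.

**Our results** We determine the best possible ratio up to a constant factor. In Section 2 we construct instances with 0-1 costs in which every ranking has ratio at least $\frac14\log K$. Thus nesting costs an unbounded factor under the regret criterion, unlike under the min-max criterion. The loss is still $\Omega(\log K)$ if, for a fixed $\epsilon>0$, one may prepare $K^{1-\epsilon}$ rankings and choose among them after seeing $p$. We also prove that a ranking with ratio $4\lceil\log n\rceil$ exists for every bounded scenario set, finite or not.

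In Section 3 we give a deterministic polynomial time algorithm with ratio $O(\log K)$, independent of $n$. In particular, this improves the ratio $K$ asked about in [10]. For one value of $p$ that improvement needs only a short rounding argument. The main work is to make the solutions nested without paying a second logarithm or a factor depending on $n$.

## 2 Limits of approximation for Min-max Regret Ranking Items

We begin with two lemmas about regret. For $X,Z\subseteq U$ let
$$d(X,Z)=\min\{|X\setminus Z|,\,|Z\setminus X|\}.$$
The minimum is the first term when $|X|\le|Z|$ and the second when $|X|\ge|Z|$. Put $Z_t(S)=\{u:c_u(S)\le t\}$.

**Lemma 1.** *For all $X$ and $S$ we have $reg(X,S)=\int_0^\infty d(X,Z_t(S))\,dt$.*

*Proof.* We have $F(X,S)=\int_0^\infty|X\setminus Z_t(S)|\,dt$ and $F^*_{|X|}(S)=\int_0^\infty(|X|-|Z_t(S)|)^+dt$. The difference of the integrands is $d(X,Z_t(S))$. □

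The next lemma inserts a set of prescribed size between two nested sets.

**Lemma 2.** *Let $A\subseteq B\subseteq U$, let $|A|\le p\le|B|$, and let $\sigma$ be a ranking. Let $Y$ consist of $A$ and the first $p-|A|$ items of $B\setminus A$ in the order $\sigma$. Then for every $Z\subseteq U$*
$$d(Y,Z)\le d(\sigma[p],Z)+\max\{d(A,Z),d(B,Z)\}.\tag{1}$$
*Consequently, $reg(Y)\le reg(\sigma[p])+reg(A)+reg(B)$.*

*Proof.* Put $X=\sigma[p]$. Both $Y\setminus A$ and $X\cap(B\setminus A)$ are initial segments of $B\setminus A$ in the order $\sigma$. Hence $X\cap B\subseteq Y$ or $Y\subseteq X\cup A$.

Suppose that $X\cap B\subseteq Y$. If $|Z|\ge|B|$, then $d(Y,Z)=|Y\setminus Z|\le|B\setminus Z|=d(B,Z)$. If $|Z|<|B|$, then, since $|X|=|Y|$,
$$d(Y,Z)-d(X,Z)=|Z\setminus Y|-|Z\setminus X|\le|Z\setminus B|=d(B,Z).$$
The case $Y\subseteq X\cup A$ follows by complementing all sets, which preserves $d$ and exchanges the roles of $A$ and $B$. The last claim follows from (1) and Lemma 1. □

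We now prove the lower bound. It uses no complexity assumption.

**Theorem 1.** *Let $h\ge1$ be an integer. There is an instance with $K=2^h$ scenarios, $n=3(K-1)$ items and 0-1 costs, and there are sizes $p_0<\dots<p_{K-1}$ with $OPT(p_i)\le1$, such that*

*(i) every ranking $\pi$ satisfies $\frac1K\sum_i reg(\pi[p_i])\ge h/4$;*

*(ii) for every $\epsilon\in(0,1]$ and every nonempty collection of at most $K^{1-\epsilon}$ rankings, there is an $i$ such that $reg(\pi[p_i])\ge\epsilon^2h/8$ for all $\pi$ in the collection.*

*Proof.* Take a complete binary tree with leaves $0,\dots,K-1$, numbered from left to right. For an internal node $v$, let $Left(v)$ and $Right(v)$ be the sets of leaves below its two children. Create an item $u_v$ for every internal node $v$, and additional items $e_1,\dots,e_{2(K-1)}$. For each leaf $i$ define
$$X_i=\{u_v:\ i\in Left(v)\text{ or }i>\max Right(v)\}\cup\{e_1,\dots,e_{2i}\}.$$
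Under scenario $S_i$ the items of $X_i$ cost 0 and all other items cost 1. Set $p_i=|X_i|$.

Let $i<j$. An item $u_v$ belongs to $X_i\setminus X_j$ exactly when $i\in Left(v)$ and $j\in Right(v)$, that is, when $v$ is the lowest common ancestor of $i$ and $j$. So $|X_i\setminus X_j|=1$, while $|X_j\setminus X_i|\ge2$. Hence the sizes $p_i$ are strictly increasing. By Lemma 1, $reg(X_i,S_j)=d(X_i,X_j)\le1$ for all $i,j$, and so $OPT(p_i)\le1$.

Fix a ranking $\pi$ and put $Y_i=\pi[p_i]$. Then $reg(Y_i)\ge reg(Y_i,S_i)=\frac12|Y_i\triangle X_i|$. Consider a node $v$. If $u_v\in Y_i$ for some $i\in Left(v)$, then $u_v\in Y_j\setminus X_j$ for all $j\in Right(v)$. Otherwise $u_v\in X_i\setminus Y_i$ for all $i\in Left(v)$. Thus, for every set $I$ of leaves,
$$\sum_{i\in I}reg(\pi[p_i])\ge\frac12\sum_v\min\{|I\cap Left(v)|,\,|I\cap Right(v)|\}.\tag{2}$$
When $I$ contains all leaves, each of the $h$ levels contributes $K/2$ to the sum on the right. This proves (i).

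For (ii), assign each $i$ to a ranking in the collection that minimizes $reg(\pi[p_i])$. Some ranking receives a set $I$ of $N\ge K^\epsilon$ leaves. Let $n_v$ be the number of leaves of $I$ below $v$, and write the minimum in (2) as $n_vq_v$, omitting nodes with $n_v=0$. Then $\sum_vn_v=Nh$. By the chain rule for entropy, $\sum_vn_vH(q_v)=N\log N$, where $H$ is the binary entropy function. The standard bound $H(q)\le2\sqrt q$ and the Cauchy–Schwarz inequality give
$$N\log N\le2\sqrt{Nh}\,\Big(\sum_vn_vq_v\Big)^{1/2}.$$
So $\sum_vn_vq_v\ge N\epsilon^2h/4$, and (ii) follows from (2). □

By (i), a random ranking also has expected maximal regret at least $h/4$ for some $p_i$. The next theorem shows that the dependence on $n$ in Theorem 1 is optimal. Its use of a search tree is related to the binary search test for sortedness in [8].

**Theorem 2.** *Let $n\ge2$. For every nonempty bounded scenario set $\Gamma\subseteq[0,\infty)^U$, finite or not, there is a ranking with ratio $4\lceil\log n\rceil$. Here the maximum over $\Gamma$ is read as a supremum.*

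*Proof.* Lemmas 1 and 2 hold for real costs. Let $X_p$ attain $OPT(p)$. Define the *level* of $p$ as $\lceil\log OPT(p)\rceil$, or $-\infty$ if $OPT(p)=0$. Build a binary search tree on the keys $1,\dots,n-1$ as follows: the root for an interval of keys is a median of its keys of lowest level. Along a path from the root the levels do not decrease, and each level occurs at most $\lfloor\log(n-1)\rfloor+1=\lceil\log n\rceil$ times. Let $Anc(p)$ consist of $p$ and its ancestors. Summing a geometric series gives
$$\sum_{v\in Anc(p)}OPT(v)\le4\lceil\log n\rceil\,OPT(p).\tag{3}$$

Set $Y_0=\emptyset$ and $Y_n=U$, and process the tree from the top. If $p$ is the root for the keys $l+1,\dots,r-1$, obtain $Y_p$ from Lemma 2 with $A=Y_l$, $B=Y_r$ and any $\sigma$ such that $\sigma[p]=X_p$. Each of $l,r$ is either $0$, $n$, or a proper ancestor of $p$. Since $d(\emptyset,Z)=d(U,Z)=0$, induction with (1) gives
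$$d(Y_p,Z)\le\sum_{v\in Anc(p)}d(X_v,Z)\qquad\text{for every }Z.$$
The sets $Y_p$ are the prefixes of a ranking. Lemma 1 and (3) complete the proof. □

## 3 Approximation algorithm for Min-max Regret Ranking Items

Applying the proof of Theorem 2 to approximate solutions would multiply their ratio by $O(\log n)$. In this section we obtain $O(\log K)$ overall by nesting fractional solutions first and rounding afterwards.

Let $\lambda_p(S)$ be the $p$th smallest cost under $S$, and let $\lambda_0(S)=0$. Define
$$\alpha_u(p,S)=(c_u(S)-\lambda_p(S))^+,\qquad\beta_u(p,S)=(\lambda_p(S)-c_u(S))^+.$$
The first quantity is nonincreasing in $p$ and the second is nondecreasing. For $x\in[0,1]^U$ put
$$in_p(x,S)=\sum_u\alpha_u(p,S)x_u,\qquad out_p(x,S)=\sum_u\beta_u(p,S)(1-x_u),$$
and $g_p(x,S)=in_p(x,S)+out_p(x,S)$. Sets are identified with their indicator vectors. The following lemma is linear programming duality for the deterministic problem.

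**Lemma 3.** *For all $X$, $S$ and $0\le p\le n$ we have $reg(X,S)\le g_p(X,S)$, with equality if $|X|=p$.*

*Proof.* We have $g_p(X,S)=F(X,S)-|X|\lambda_p(S)+\sum_u\beta_u(p,S)$. Hence $reg(X,S)=g_p(X,S)-g_p(Z,S)$, where $Z$ consists of $|X|$ cheapest items under $S$. The last term is nonnegative, and it is zero if $|Z|=p$. □

Put $a_u(p)=\max_S\alpha_u(p,S)$ and $b_u(p)=\max_S\beta_u(p,S)$. For a parameter $C>0$ consider the following program, which excludes large coefficients in the manner of [10]:
$$
\begin{aligned}
LP_p(C):\quad&\textstyle\sum_ux_u=p,\qquad x\in[0,1]^U,\\
&g_p(x,S)\le C&&\text{for }S\in\Gamma,\\
&x_u=0&&\text{if }a_u(p)>C,\\
&x_u=1&&\text{if }b_u(p)>C.
\end{aligned}
$$
Let $P=P(C)$ be the set of $p\in\{1,\dots,n\}$ for which $LP_p(C)$ is feasible. By Lemma 3, $P$ contains every $p\ge1$ with $OPT(p)\le C$. In particular, $n\in P$. An *interval* of $P$ is a set of consecutive elements of $P$.

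For $p\in P$ we call an item $u$

- *rejected* at $p$ if $a_u(p)>C$ or $a_u(p)>Kb_u(p)$;
- *accepted* at $p$ if $b_u(p)>C$ or $b_u(p)\ge Ka_u(p)$;
- *undecided* at $p$ otherwise.

An item that was both rejected and accepted would have $a_u(p)>C$ and $b_u(p)>C$, which is impossible for $p\in P$. As $p$ grows, the status of an item can move only in the order rejected, undecided, accepted. All items are accepted at $p=n$.

A family $(x^p)_{p\in P}$ of vectors in $[0,1]^U$ is *admissible* if $x^p_u=0$ whenever $u$ is rejected at $p$, and $x^p_u=1$ whenever $u$ is accepted at $p$. It is *nested* if $x^p\le x^q$ for all $p<q$. We impose no cardinality constraint on these vectors; the sizes will be repaired later. The admissible nested families form a nonempty polytope $Q$.

Let $c_{\max}$ be the largest cost, and let $J\ge0$ be the least integer with $4^J\ge nc_{\max}$.

---

**Algorithm 1:** Deterministic algorithm for MIN-MAX REGRET RANKING ITEMS

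**Step 1.** Sort the items by average cost. Let the chain $\mathcal C$ consist of all prefixes with maximal regret 0, including $\emptyset$ and $U$.

**Step 2.** For $C=1,4,\dots,4^J$ perform Steps 3–6.

**Step 3.** *Solving LP relaxations:* Compute $P=P(C)$, and a family $(x^p)\in Q$ minimizing $\max_{p\in P,S\in\Gamma}g_p(x^p,S)$.

**Step 4.** *Rounding:* Compute the sets $X_p$ and $V_p$, $p\in P$, of Lemma 5.

**Step 5.** *Repairing sizes:* Compute the ranking $\pi_C$ of Lemma 6.

**Step 6.** *Merging:* For all sets $A\subset B$ that are consecutive in $\mathcal C$ at the start of this step, and all $p\in P$ with $|A|<p<|B|$, add to $\mathcal C$ the set formed by $A$ and the first $p-|A|$ items of $B\setminus A$ in the order $\pi_C$.

**Step 7.** Return the ranking whose prefixes are the sets of $\mathcal C$.

---

In the proofs of Lemmas 4–6 we divide all costs by $C$ and so assume that $C=1$. The first of these lemmas bounds the loss caused by nesting. Its proof combines duality with the Hardy–Littlewood maximal function [9]. The estimate we need for that function is classical and is proved for completeness.

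**Lemma 4.** *There is an admissible nested family with $g_p(x^p,S)\le(4+8\ln K)C$ for all $p\in P$ and $S\in\Gamma$.*

*Proof.* We first construct an admissible family that need not be nested. Let $\bar x$ be feasible for $LP_p(1)$. Then
$$\sum_u\big(a_u(p)\bar x_u+b_u(p)(1-\bar x_u)\big)\le\sum_Sg_p(\bar x,S)\le K.\tag{4}$$
Obtain $z^p$ from $\bar x$ by setting the coordinates of rejected items to 0 and those of accepted items to 1. A rejected item with $\bar x_u>0$ satisfies $a_u(p)>Kb_u(p)$. Resetting it raises $g_p(\cdot,S)$ by at most $b_u(p)\bar x_u\le a_u(p)\bar x_u/K$. Similarly, resetting an accepted item raises it by at most $b_u(p)(1-\bar x_u)/K$. By (4),
$$g_p(z^p,S)\le2\qquad\text{for all }p\in P,\ S\in\Gamma.\tag{5}$$

By the minimax theorem, it is enough to find, for every probability distribution $\mu$ on $P\times\Gamma$, a family in $Q$ with
$$\sum_{p,S}\mu(p,S)g_p(x^p,S)\le4+8\ln K.\tag{6}$$
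By continuity we may assume that $\mu$ is strictly positive. Let $m(p)=\sum_S\mu(p,S)$, and let $m(I)$ and $\mu(I,S)$ denote the corresponding sums over $p\in I$. Define
$$M_S(p)=\max_{I\ni p}\frac{\mu(I,S)}{m(I)}\le1,$$
where $I$ ranges over the intervals of $P$.

Fix an item $u$. Split $P$ into an initial interval $P^-$ and a final interval $P^+$, either of which may be empty, so as to minimize
$$\sum_{p\in P^-}m(p)z^p_u+\sum_{p\in P^+}m(p)(1-z^p_u).$$
Set $x^p_u=0$ on $P^-$ and $x^p_u=1$ on $P^+$. Moving the split does not decrease this sum. Therefore
$$
\begin{aligned}
\sum_{p\in I}m(p)z^p_u&\ge m(I)/2&&\text{for every initial interval }I\text{ of }P^+,\\
\sum_{p\in I}m(p)(1-z^p_u)&\ge m(I)/2&&\text{for every final interval }I\text{ of }P^-.
\end{aligned}\tag{7}
$$
If $u$ were rejected at some $p\in P^+$, then $z_u$ would vanish on the initial interval of $P^+$ ending at $p$, contradicting (7). Likewise, $u$ is not accepted at any $p\in P^-$. So the resulting family belongs to $Q$.

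For an initial interval $I$ of $P^+$, (7) gives
$$\mu(I,S)\le2\,\frac{\mu(I,S)}{m(I)}\sum_{p\in I}m(p)z^p_u\le2\sum_{p\in I}m(p)M_S(p)z^p_u.$$
The function $\alpha_u(\cdot,S)$ is nonnegative and nonincreasing. On $P^+$ it is thus a nonnegative combination of indicators of initial intervals, and so
$$\sum_{p\in P^+}\mu(p,S)\alpha_u(p,S)\le2\sum_{p\in P^+}m(p)M_S(p)\alpha_u(p,S)z^p_u.$$
The same argument on $P^-$ gives this inequality with $P^-$, $\beta_u$ and $1-z^p_u$ in place of $P^+$, $\alpha_u$ and $z^p_u$. Summing over all $u$ and $S$ and using (5), we get
$$\sum_{p,S}\mu(p,S)g_p(x^p,S)\le2\sum_{p,S}m(p)M_S(p)g_p(z^p,S)\le4\sum_{p,S}m(p)M_S(p).\tag{8}$$

For $t>0$, the set $\{p:M_S(p)>t\}$ is a union of intervals with $\mu(I,S)>t\,m(I)$. A minimal subfamily with the same union covers each point at most twice. Hence this set has $m$-measure at most $2\mu(P,S)/t$, and
$$\sum_pm(p)M_S(p)\le\frac1K+\int_{1/K}^1\frac{2\mu(P,S)}t\,dt=\frac1K+2\mu(P,S)\ln K.$$
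The sum of these bounds over $S$ is $1+2\ln K$. Together with (8), this proves (6). □

Put $L=100(1+\log K)$. We make no attempt to optimize constants.

**Lemma 5.** *The following can be computed deterministically in polynomial time:*

1. *sets $X_p$, $p\in P$, with $|X_p|=p$ and $reg(X_p)\le LC$;*
2. *nested sets $V_p$, $p\in P$, with $V_n=U$ and $g_p(V_p,S)\le LC$ for all $S\in\Gamma$.*

The proof is given in Appendix A. The sets $X_p$ have the right sizes but need not be nested, while the sets $V_p$ are nested but may have the wrong sizes. The next lemma combines the two families.

**Lemma 6.** *A ranking $\pi=\pi_C$ with $reg(\pi[p])\le5LC$ for all $p\in P$ can be computed in polynomial time.*

*Proof.* Put $X_0=V_0=\emptyset$. The bounds of Lemma 5 also hold at $p=0$. For consecutive elements $q<q'$ of $P\cup\{0\}$, define a ranking $\sigma_q$ as follows: start with any ranking beginning with $X_{q'}$, and move the items of $X_q$ to the front, keeping the order of the other items. Then $\sigma_q[q]=X_q$. Lemma 2, with $A=X_q$ and $B=U$, gives $reg(\sigma_q[q'])\le2L$. The ranking $\pi$ lists the blocks $V_{q'}\setminus V_q$ in increasing order of $q$, each in the order $\sigma_q$.

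Fix $p\in P$. Choose consecutive $q<q'$ such that $A=V_q$ and $B=V_{q'}$ satisfy $A\subseteq\pi[p]\subseteq B$. By Lemma 3, $reg(A)\le L$ and $reg(B)\le L$. So Lemma 2 gives
$$reg(\pi[s])\le reg(\sigma_q[s])+2L\qquad\text{for }|A|\le s\le|B|.\tag{9}$$
Since $p\in P$, there are two cases.

(i) $p\le q$. Let $s=\min\{q,|B|\}$, so that $|A|\le p\le s$. Either $\pi[s]=B$, or $s=q$ and (9) applies. In both cases $reg(\pi[s])\le3L$. Using $A\subseteq\pi[p]\subseteq\pi[s]$, $s\le q$ and Lemma 3, we obtain
$$reg(\pi[p],S)\le g_s(\pi[p],S)\le in_s(\pi[s],S)+out_q(A,S)\le3L+L.$$

(ii) $p\ge q'$. Let $s=\max\{q',|A|\}$, so that $s\le p\le|B|$. Either $\pi[s]=A$, or $s=q'$ and (9) applies. In both cases $reg(\pi[s])\le4L$. Using $\pi[s]\subseteq\pi[p]\subseteq B$, $s\ge q'$ and Lemma 3, we obtain
$$reg(\pi[p],S)\le g_s(\pi[p],S)\le in_{q'}(B,S)+out_s(\pi[s],S)\le L+4L.\qquad\square$$

We can now prove the main result.

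**Theorem 3.** *Algorithm 1 is deterministic, runs in polynomial time, and returns a ranking $\pi$ such that*
$$reg(\pi[p])\le40L\cdot OPT(p)=O(\log K)\cdot OPT(p)\qquad\text{for all }p=1,\dots,n.$$

*Proof.* There are $J+1$ rounds. Each takes polynomial time by linear programming and Lemmas 5 and 6. Step 6 keeps $\mathcal C$ a chain, and no set is ever removed from it. After the round with parameter $C$, the chain contains a set of every size in $P(C)$. Since $OPT(p)\le nc_{\max}\le4^J$, it finally contains a set of every size.

We claim that after the round with parameter $C$ all sets in $\mathcal C$ have maximal regret at most $10LC$. Before that round they have maximal regret at most $10LC/4$, by induction or by Step 1. By Lemmas 2 and 6, a newly added set has maximal regret at most
$$5LC+2\cdot10LC/4=10LC,$$
which proves the claim.

Suppose that $OPT(p)=0$. The prefix of size $p$ in Step 1 minimizes $\sum_Sreg(X,S)$ over all sets of size $p$. Its maximal regret is therefore 0, and it is placed in $\mathcal C$.

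Otherwise $OPT(p)\ge1$, because the costs are integers. Let $C$ be the least power of 4 with $C\ge OPT(p)$. Then $p\in P(C)$ and $C<4\,OPT(p)$. By the claim, $reg(\pi[p])\le10LC\le40L\cdot OPT(p)$. □

The following corollary collects the results of Sections 2 and 3.

**Corollary 1.** *For $n\ge3$ and $K\ge2$, the least $\rho$ such that every instance with $n$ items and $K$ scenarios has a ranking with ratio $\rho$ is $\Theta(\log\min\{n,K\})$.*

*Proof.* The upper bound follows from Theorems 2 and 3. For the lower bound, use Theorem 1 with $h=\lfloor\log\min\{K,n/3+1\}\rfloor$. Pad the instance with items of cost 1 under all scenarios, which does not affect the proof of that theorem. Then add scenarios obtained from $S_0$ by increasing all costs by a constant, which changes no maximal regret. □

## 4 Concluding remarks

Under $K$ discrete scenarios, a single list solves MIN-MAX REGRET SELECTING ITEMS within $O(\log K)$ for all values of $p$, and such a list can be found in polynomial time. No better order of magnitude in $K$ is possible, even with unlimited computation. This separates discrete regret from both the min-max criterion and interval regret, for which lists with constant ratio exist.

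The constants in our bounds are far apart, and the exact leading constant remains open. It would also be interesting to know whether Theorem 3 extends to nested independent sets of a matroid, each compared with the best independent set of the same size. Our proof uses that a single cost threshold describes the optimal solution under each scenario, and this fails for general matroids.

## A The proof of Lemma 5

Recall that $C=1$. Both parts use pessimistic estimators [14], based on the inequalities $1+t\le\mathrm e^t$ for $t\ge0$ and $2^t\le1+t$ for $0\le t\le1$. All computations use rational numbers of polynomial length.

**Part 1.** We round while preserving cardinality, as in [1, 15] and in Doerr's algorithm for the min-max problem [7]. Let $x$ be feasible for $LP_p(1)$ and put
$$\Psi(x)=\sum_{S\in\Gamma}\Big[\prod_u\big(1+\alpha_u(p,S)x_u\big)+\prod_u\big(1+\beta_u(p,S)(1-x_u)\big)\Big].$$
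Initially $\Psi(x)\le2\mathrm eK$.

If $x$ is not integral, it has two fractional coordinates. Increase one by $t$ and decrease the other by $t$. Every product in $\Psi$ becomes a polynomial in $t$ of degree at most two, with a nonpositive coefficient of $t^2$. So $\Psi$ is concave in $t$, and we can move in one of the two directions until a coordinate becomes integral, without increasing $\Psi$. After at most $n$ moves we obtain a set $X_p$ of size $p$.

Integral coordinates are never changed. Hence $a_u(p)\le1$ for $u\in X_p$ and $b_u(p)\le1$ for $u\notin X_p$. It follows that $2^{in_p(X_p,S)}$ and $2^{out_p(X_p,S)}$ are both at most $2\mathrm eK$. By Lemma 3, $reg(X_p)\le2\log(2\mathrm eK)\le L$.

**Part 2.** Let $(x^p)$ be the family computed in Step 3. We round it to an admissible nested 0-1 family $(y^p)$ and let $V_p=\{u:y^p_u=1\}$. Admissibility gives $V_n=U$. A union bound over all pairs $(p,S)$ would introduce a term $\log n$. To avoid it, we divide the items into groups and round each group separately.

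*Forming the groups.* Let $W_u$ be the interval of $P$ on which $u$ is undecided. If $W_u=\emptyset$, then admissibility determines all the values $y^p_u$. Otherwise let $s_u=\min W_u$ and
$$\omega_u=\max_{p\in W_u}\max\{a_u(p),b_u(p)\}\in(0,1].$$
On $W_u$ the numbers $a_u(p)$ and $b_u(p)$ are within a factor $K$ of each other. This implies
$$\min\{a_u(p),b_u(p)\}\ge\omega_u/K^2\qquad\text{for }p\in W_u.\tag{10}$$
Indeed, by monotonicity $\omega_u$ equals $a_u(s_u)$ or $b_u(\max W_u)$. In the first case $b_u(p)\ge b_u(s_u)\ge\omega_u/K$ and $a_u(p)\ge b_u(p)/K$. The second case is symmetric.

Put $\Lambda(p)=\sum_S\lambda_p(S)$. For $p\le q$ we have $0\le\lambda_q(S)-\lambda_p(S)\le\Lambda(q)-\Lambda(p)$. If both $p$ and $q$ lie in $W_u$, then $\lambda_q(S)-\lambda_p(S)\le\beta_u(q,S)+\alpha_u(p,S)\le2\omega_u$. Therefore
$$0\le\Lambda(p)-\Lambda(s_u)\le2K\omega_u\qquad\text{for }p\in W_u.\tag{11}$$

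An item belongs to *class* $j\ge0$ if $w/2<\omega_u\le w$, where $w=2^{-j}$. A *group* consists of the items of one class that share the value $\lfloor\Lambda(s_u)/(2Kw)\rfloor$. A group is *active* at $p$ if one of its items is undecided at $p$. The groups of class $j$ have three properties:

(a) At most two of them are active at any $p$.

(b) Over the sizes $p$ at which a given group is active, $\Lambda(p)$ stays in an interval of length $4Kw$.

(c) Each has at most $N=32K^62^j$ items.

Properties (a) and (b) follow from (11). For (c), let $\delta=w/(4K^2)$. The values $\Lambda(s_u)$ of one group lie in an interval of length $2Kw$. Divide it into $8K^3$ pieces of length $\delta$. Consider the items of the group that fall in one piece, and let $s$ be the smallest of their values $s_u$. By (10), each of these items satisfies
$$a_u(s)\ge a_u(s_u)>2\delta,\qquad b_u(s)\ge b_u(s_u)-\delta>\delta.$$
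Since $s\in P$, inequality (4) gives $\sum_u\min\{a_u(s),b_u(s)\}\le K$. So the piece contains at most $K/\delta=4K^32^j$ items, which proves (c).

*Rounding one group.* Fix a group $G$ of class $j$. For each $u\in G$ choose $\theta_u$ independently and uniformly from $\{1,\dots,N\}$. Set $y^p_u=1$ if $\theta_u\le\lfloor Nx^p_u\rfloor$, and $y^p_u=0$ otherwise. Every outcome is nested and admissible. Define
$$D_y(p,S)=\sum_{u\in G:\ p\in W_u}\big(\alpha_u(p,S)y^p_u+\beta_u(p,S)(1-y^p_u)\big),$$
and define $D_x(p,S)$ in the same way. Each summand lies in $[0,w]$. Since $|\mathbf E[y^p_u]-x^p_u|\le1/N$ and $|G|\le N$,
$$\mathbf E[D_y(p,S)]\le D_x(p,S)+w.\tag{12}$$

For a size $p$ at which $G$ is active, let its *type* consist of

- the statuses at $p$ of all items of $G$,
- the numbers $\lfloor Nx^p_u\rfloor$ for $u\in G$, and
- the number $\lfloor N\Lambda(p)/w\rfloor$.

All these entries are monotone in $p$. By (b) and (c), the number of types is at most $1+2N+N^2+(4KN+1)\le2N^2$.

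If $p$ and $p'$ have the same type, then the same items of $G$ are undecided at both, $y^p$ and $y^{p'}$ agree on $G$, and $|\lambda_p(S)-\lambda_{p'}(S)|\le w/N$ for all $S$. Hence, for every outcome,
$$|D_y(p,S)-D_y(p',S)|\le w.\tag{13}$$

Choose one representative $p'$ of each type. There are $T\le2KN^2\le N^3$ pairs $(p',S)$. For each such pair let $\Pi(p',S)=\prod(1+t/w)$, where $t$ runs over the summands of $D_y(p',S)$. The factors are independent, so
$$\Pi(p',S)\ge2^{D_y(p',S)/w},\qquad\mathbf E[\Pi(p',S)]\le\mathrm e^{\mathbf E[D_y(p',S)]/w}.$$
The random variable $\Phi=\sum_{p',S}\Pi(p',S)/\mathbf E[\Pi(p',S)]$ has mean $T$. Fix the values $\theta_u$ one at a time, never increasing the conditional expectation of $\Phi$. This takes polynomial time: the conditional expectations are explicit sums of products, $N$ has polynomial length, and each $\theta_u$ produces at most $n+1$ different sequences $(y^p_u)_{p\in P}$.

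The final outcome satisfies $\Phi\le T$. Since $\log\mathrm e<3/2$, for all pairs $(p',S)$ we get
$$D_y(p',S)\le\tfrac32\mathbf E[D_y(p',S)]+3w\log N,$$
where the expectation refers to the original random choice. We now apply (13) to the final outcome and to the expectation, and then use (12). For every $p$ at which $G$ is active and every $S$, this yields
$$D_y(p,S)\le\tfrac32D_x(p,S)+w(4+3\log N)=\tfrac32D_x(p,S)+2^{-j}(19+18\log K+3j).$$

*Summing over the groups.* Items that are accepted or rejected at $p$ contribute equally to $g_p(V_p,S)$ and $g_p(x^p,S)$. By (a) and Lemma 4,
$$
\begin{aligned}
g_p(V_p,S)&\le\tfrac32g_p(x^p,S)+2\sum_{j\ge0}2^{-j}(19+18\log K+3j)\\
&\le6+12\ln K+88+72\log K\ \le\ L.\qquad\square
\end{aligned}
$$
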